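\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Central Planning versus Anarchy\\ in Interdependent Scheduling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interdependent scheduling game, each of $k$ players orders $q$ services, and a service pays only once its prerequisites, possibly owned by others, are in place. The model was proposed to study what is lost when damaged infrastructure is repaired without coordination. We ask how much of this loss an efficient central planner can recover. For uniform rewards, we show that the pure price of anarchy is exactly $\rho=k(q+1)/(q+2k-1)$, which is $\Theta(\sqrt N)$ in the worst case for $N=kq$ services. We then prove that approximating welfare within $N^{1/2-\varepsilon}$ is NP-hard, so the worst equilibrium is essentially an optimal approximation. Assuming the Unique Games Conjecture and its Bansal--Khot variant, hardness within $\rho^{1-\varepsilon}$ holds for every relation between $k$ and $q$, and the threshold is exactly $k$ for fixed $k$ and $(q+1)/2$ for fixed $q$. The picture changes if a conflict-free schedule exists. Anarchy can still lose a factor $\rho$, but we give a randomized algorithm that loses only $O(\log N)$, and we show that achieving $(\log N)^{1/2-\varepsilon}$ is NP-hard.
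\end{abstract}

\section{Introduction}

After a storm or an earthquake, the power, gas and water networks are repaired by different companies, and a repair made by one company is often useless until another has made a repair of its own. Computational studies find that planning these repairs jointly can be much better than letting each company decide alone \cite{cav,coffrin}. This suggests an obvious remedy for the inefficiency: hand all the data, and full authority, to a central planner.

Abeliuk et al.\ \cite{isg} introduced \emph{interdependent scheduling games} (ISGs) to put this comparison on a formal footing. For uniform rewards they showed that a pure Nash equilibrium can be found in polynomial time, and that its welfare can be far below the optimum. They also showed that the optimum is NP-hard to compute. The optimum is therefore not what a planner can promise, and the value of central planning depends on how well it can be approximated. Abeliuk et al.\ left approximation open, along with the complexity of the problem for a bounded number of players.

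We find that, in the worst case, an efficient planner can guarantee essentially nothing more than selfish players reach unaided. We also identify a natural class of games on which the planner does exponentially better.

\textbf{Contributions.}\;
Consider $k$ players with $q$ services each, $N=kq$, and uniform rewards. We first show that the pure price of anarchy is exactly $\rho=k(q+1)/(q+2k-1)$ (Theorem~\ref{th:poa}), and that welfare maximization is NP-complete already for two players (Theorem~\ref{th:two}).

Our main result (Theorem~\ref{th:main}) is that it is NP-hard to distinguish games whose optimum is within a factor $\rho^{\varepsilon}$ of the ideal welfare from games whose optimum is within $\rho^{\varepsilon}$ of the welfare that every equilibrium guarantees. This is unconditional when $k$ is at least a fixed power of $q$ and both exceed a constant, and it gives the tight exponent $N^{1/2}$. For few players it assumes the Bansal--Khot variant of the Unique Games Conjecture, and for few services it assumes the conjecture itself.

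On the positive side, if some schedule lets no deployed service wait, a randomized algorithm finds an $O(\log N)$-approximation (Theorem~\ref{th:alg}). The guarantee degrades gradually as the optimum falls below this ideal, and it extends to general rewards. A polylogarithmic loss is unavoidable unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:log}), although our exponents, $1$ and $1/2$, do not match.

\section{Related Work}

The closest work is \cite{isg}. For uniform rewards, it places the price of anarchy between $\rho$ and $(q+1)/2$ and proves welfare maximization NP-hard with an unbounded number of players. We know of no published approximation threshold for ISGs.

Maximizing welfare is complementary to minimizing a weighted sum of completion times. For that objective, hardness within $2-\varepsilon$ is known for concurrent open shop \cite{bk10,ss}, and Bansal and Khot \cite{bk09} proved it for one machine with precedence constraints under their variant of the Unique Games Conjecture. Approximation ratios do not carry over between the two objectives, but we borrow three ideas from this literature. Representing a hyperedge by a machine comes from the open shop reductions. Our reductions for few players start from the bipartite graphs of \cite{bk09}. Our reduction for few services uses the subcube test of \cite{bk09}, in the form given by Svensson \cite{sve}. Recently, a proof of the Unique Games Conjecture was announced \cite{oai}, and Jansen and Ohnesorge \cite{jo} obtained unconditional hardness for layered graphs related to those of \cite{bk09}. We rely on neither and keep the hypotheses explicit.

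Independent sets are known to be hard to find in hypergraphs with strong coloring or covering promises \cite{dgkr,gl}. Lemma~\ref{lem:tuples} is a statement of this kind. Its proof avoids long codes, which keeps the instances of polynomial size for the parameters we need. We amplify gaps by the expander walks of Alon et al.\ \cite{afwz}. Our algorithm is in the spirit of the Gaussian roundings of Halperin \cite{hal} and Nemirovski et al.\ \cite{nrt}.

Roughgarden \cite{rou} derives lower bounds on the price of anarchy from computational lower bounds. Paccagnan and Gairing \cite{pg} show that equilibria of congestion games attain the optimal approximation ratio once suitable taxes are imposed. In ISGs, no intervention is needed for this.

\section{The Model}

We follow \cite{isg}. Player $i\in[k]$ owns a set $T_i$ of $q\ge2$ services, and $T$ is the disjoint union of these sets. We call $(k,q)$ the \emph{shape} of the game and write $N=kq$ and $m=\min(k,q)$. The dependencies form a partial order on $T$, where $u\prec v$ means that $u$ is a \emph{prerequisite} of $v$. Service $v$ has a reward $r(v)\ge0$. Rewards are \emph{uniform} if they all equal $1$, which we assume except in Theorem~\ref{th:alg}.

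A \emph{schedule} $\pi$ maps each $T_i$ bijectively to $[q]$. Service $v$ is \emph{deployed} at step $\pi(v)$ and is \emph{active} from step $a(v)=\max_{u\preceq v}\pi(u)$ on. It earns its owner $r(v)(q+1-a(v))$. The \emph{welfare} is the sum of all earnings, and $\OPT$ is its maximum. A \emph{pure Nash equilibrium} (PNE) is a schedule in which no player gains by reordering its own services. A schedule is \emph{conflict-free} if $a(v)=\pi(v)$ for all $v$.

Two welfare levels recur throughout:
\[
W^+=\frac{kq(q+1)}2,\qquad W^-=\frac{q(q-1)}2+kq,\qquad \rho=\frac{W^+}{W^-}=\frac{k(q+1)}{q+2k-1}.
\]
Welfare is at most $W^+$, with equality exactly for conflict-free schedules. We have $m/3\le\rho\le m\le\sqrt N$ and $\rho\le(q+1)/2$. If $k\ge2$, then $\rho\ge6/5$.

\begin{example}[\cite{isg}]\label{ex:one}
Let one service of Player 1 be a prerequisite of every service of every other player. Player 1 is indifferent about its position. Deploying it first gives a conflict-free schedule, and deploying it last gives a PNE of welfare $W^-$.
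\end{example}

All our hard instances are \emph{two-tier} games like this one. Their players are \emph{suppliers} or \emph{clients}, and every dependency leads from a supplier's service to a client's service. A service involved in no dependency is \emph{isolated}. The \emph{density} of a subset $A\subseteq X$ is $|A|/|X|$.

\section{Best Responses and Equilibria}

Call a service \emph{ready} at step $t$ if all its prerequisites owned by other players are deployed by step $t$. The greedy best response of \cite{isg} turns out to be optimal at all steps simultaneously.

\begin{lemma}\label{lem:br}
Fix the schedules of all players but $i$, and let $n_t$ be the number of services in $T_i$ that are ready at step $t$. Under any best response, player $i$ has exactly $\min(t,n_t)$ active services at every step $t$.
\end{lemma}
\begin{proof}
An active service is deployed and ready, so $\min(t,n_t)$ is an upper bound. Sort $T_i$ by the step at which the services become ready, breaking ties consistently with $\prec$. By transitivity, every service comes after its prerequisites in $T_i$. Hence the first $\min(t,n_t)$ services are active at step $t$. Utility is the sum over $t$ of the number of active services, so every best response meets the bound at every step.
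\end{proof}

\begin{theorem}\label{th:poa}
With uniform rewards, every PNE has welfare at least $W^-$. The pure price of anarchy of games of shape $(k,q)$ is exactly $\rho$.
\end{theorem}
\begin{proof}
Fix a PNE and a step $t<q$. Let $v$ be $\prec$-minimal among the services inactive at step $t$. Then $v$ is ready, so its owner has fewer active than ready services. By Lemma~\ref{lem:br}, the owner has $t$ active services. At step $q$ all $kq$ services are active. Summing over the steps gives $W^-$, and Example~\ref{ex:one} attains the ratio $W^+/W^-$.
\end{proof}

A PNE can be computed in polynomial time \cite{isg}, so selfish play is a $\rho$-approximation algorithm.

\section{Welfare Maximization}

We start with the exact problem, for a bounded number of players.

\begin{theorem}\label{th:two}
For every fixed $k\ge2$ and uniform rewards, deciding whether $\OPT\ge w$ is NP-complete.
\end{theorem}
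\begin{proof}
Membership in NP is clear. Deciding whether a square $0/1$ matrix can be made triangular by permuting rows and columns independently is NP-complete \cite{frv}. Give one supplier a service for each column, and give each of $k-1$ clients a service for each row. A row depends on the columns in which it has a $1$. The game has a conflict-free schedule, that is, $\OPT\ge W^+$, exactly when the matrix can be made lower triangular.
\end{proof}

For approximation we want a statement that covers all shapes at once. Call a set of shapes \emph{$\varepsilon$-hard} if, for some constant $c$, the following task can be solved deterministically in time polynomial in $kq$.

\medskip
\noindent\textbf{Input:} A 3CNF formula $\varphi$ of size $n\ge2$, and a shape $(k,q)$ in the set with $kq\ge n^c$.\\
\noindent\textbf{Output:} A two-tier ISG of shape $(k,q)$ with uniform rewards, such that $\OPT\ge\rho^{-\varepsilon}W^+$ if $\varphi$ is satisfiable (the \emph{yes case}) and $\OPT\le\rho^{\varepsilon}W^-$ otherwise (the \emph{no case}).
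\medskip

A \textsc{Label Cover} instance consists of a biregular bipartite graph with sides $Z$ and $U$, alphabets $\Sigma_Z$ and $\Sigma_U$, and a map $\psi_e:\Sigma_Z\to\Sigma_U$ for each edge $e$. We write $u(e)$ for the endpoint of $e$ in $U$. A labeling $\Lambda$ satisfies $e=(z,u)$ if $\psi_e(\Lambda(z))=\Lambda(u)$. The \emph{value} is the largest fraction of edges that a labeling satisfies. The \emph{width} is the maximum of the alphabet sizes and the degree on side $Z$. Two parts of our theorem use a hypothesis.

\begin{description}
\item[(UG)] For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$, for \textsc{Label Cover} instances in which both alphabets are $[R]$ and all maps are bijections.
\item[(BK)] For every integer $Q\ge2$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $X,Y$ of equal size. \emph{Yes:} there are partitions $X_1,\dots,X_Q$ and $Y_1,\dots,Y_Q$ into parts of density at least $(1-1/Q)/Q$, with no edge between $X_i$ and $Y_j$ for $i>j$. \emph{No:} any subsets of $X$ and $Y$ of density at least $1/Q$ are joined by an edge.
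\end{description}

The first is the Unique Games Conjecture. The second follows from its Bansal--Khot variant (\cite{bk09}; see \cite[Theorem 4]{bn}).

\begin{theorem}\label{th:main}
Let $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] There is an $m_0$ such that, for every $\alpha>0$, the shapes with $k\ge q^\alpha$ and $\min(k,q)\ge m_0$ are $\varepsilon$-hard.
\item[(b)] Assuming (BK), the shapes with $2\le k\le q^{1/3}$ are $\varepsilon$-hard.
\item[(c)] Assuming (UG), for every $q_0$ the shapes with $k\ge2$ and $q\le q_0$ are $\varepsilon$-hard.
\end{enumerate}
Under both hypotheses, the set of all shapes with $k\ge2$ is therefore $\varepsilon$-hard.
\end{theorem}

The last sentence follows by taking $\alpha=1/3$ and $q_0=m_0^3$. The yes and no cases differ by a factor $\rho^{1-2\varepsilon}$. Taking $k=q$ in (a), fixed $k$ in (b) and fixed $q$ in (c) gives the following.

\begin{corollary}
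With uniform rewards and any $\varepsilon>0$, it is NP-hard to approximate $\OPT$ within $N^{1/2-\varepsilon}$. Assuming (BK), it is NP-hard within $k-\varepsilon$ for each fixed $k\ge2$. Assuming (UG), it is NP-hard within $(q+1)/2-\varepsilon$ for each fixed $q\ge2$. Every PNE achieves the ratios $\sqrt N$, $k$ and $(q+1)/2$.
\end{corollary}

In a two-tier game, suppliers are indifferent and clients affect only themselves, so every optimal schedule is a PNE. The planner's difficulty in Theorem~\ref{th:main} is thus purely computational: every player would follow an optimal plan if one could be found.

\subsection{Two Tools}

We use the theorem of Moshkovitz and Raz (\cite{mr}; see \cite[Theorem 2.2]{rub}). For every $s=s(n)>0$, it reduces 3SAT to distinguishing value $1$ from value at most $s$, for \textsc{Label Cover} instances with $n^{1+o(1)}\mathrm{poly}(1/s)$ edges and width $2^{\mathrm{poly}(1/s)}$.

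The first lemma turns such an instance into tuples that will become suppliers. Either all tuples can be worked through at nearly the pace of one common order, or completing even a small fraction of the elements exhausts some tuple.

\begin{lemma}\label{lem:tuples}
Take a \textsc{Label Cover} instance of width $R$, a power of two $Q\ge4$, and a multiple $h$ of $Q$ with $h>2Q^2\ln(RQ)$. In time polynomial in the instance size and $(RQ)^{2h}$, one can construct a set $X$, partitioned into groups of size $Q$, and a set $\mathcal H\subseteq X^h$ with the following properties.
\begin{enumerate}
\item[(i)] If the value is $1$, there is a coloring $\chi:X\to[Q]$, bijective on each group, such that for every $j\in[Q]$, every tuple in $\mathcal H$ has at most $(j+1)h/Q$ entries of color at most $j$.
\item[(ii)] If the value is less than $1/(8Q^6)$, every $A\subseteq X$ of density at least $1/Q$ contains all entries of some tuple in $\mathcal H$.
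\end{enumerate}
\end{lemma}
\begin{proof}
Embed $\Sigma_U$ in $\mathbb F_Q^d$ with $d$ minimal, and let $F$ be the set of affine maps $\mathbb F_Q^d\to\mathbb F_Q$. Then $|F|\le RQ^2$, and the values of a random $f\in F$ at distinct labels are uniform and pairwise independent. Order $\mathbb F_Q$ by identifying it with $[Q]$ in any way. Let $X=U\times F$, with groups $\{(u,f+g):g\in\mathbb F_Q\}$.

Consider a sequence $(e_1,f_1),\dots,(e_h,f_h)$ in which all $f_i$ lie in $F$ and all $e_i$ are edges at one vertex $z\in Z$. Call it \emph{balanced} if, for every $a\in\Sigma_Z$ and $j\in[Q]$, at most $(j+1)h/Q$ of the values $f_i(\psi_{e_i}(a))$ are at most $j$. For each balanced sequence, put the tuple $((u(e_i),f_i))_{i\le h}$ into $\mathcal H$. If $\Lambda$ satisfies all edges, then $\chi(u,f)=f(\Lambda(u))$ proves (i).

For (ii), suppose that $A$ has density at least $1/Q$ and contains no tuple. For $u\in U$, $b\in\Sigma_U$ and $j\in[Q]$, define
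\[
c_u(b,j)=\E_{f\in F}\Big[\mathbf 1[(u,f)\in A]\,\big(\mathbf 1[f(b)\le j]-j/Q\big)\Big].
\]
For fixed $j$, the functions $f\mapsto\mathbf 1[f(b)\le j]-j/Q$ are orthogonal and have squared norm at most $1/4$. Bessel's inequality gives $\sum_b c_u(b,j)^2\le1/4$.

Let $\mu_z$ be the probability that $(u(e),f)\in A$, for a random edge $e$ at $z$ and a random $f$. By biregularity, the mean of $\mu_z$ is at least $1/Q$. So at least a $1/(2Q)$ fraction of the vertices $z$ have $\mu_z\ge1/(2Q)$. Fix such a $z$, and draw $h$ independent pairs $(e,f)$ at $z$, each conditioned on $(u(e),f)\in A$. For one draw,
\[
\Pr[f(\psi_e(a))\le j]=\frac jQ+\frac{\E_e\,c_{u(e)}(\psi_e(a),j)}{\mu_z},
\]
where $\E_e$ is over a uniform edge at $z$. Suppose the last term were at most $1/(2Q)$ for all $a$ and $j$. By Hoeffding's inequality, the sequence would be unbalanced with probability at most $RQ\exp(-h/(2Q^2))<1$, and $A$ would contain a tuple. Hence there are $a_z$ and $j_z$ with $\E_e\,c_{u(e)}(\psi_e(a_z),j_z)\ge1/(4Q^2)$.

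Label each such $z$ by $a_z$. Label each $u$ at random, choosing $b$ with probability at least $(4/Q)\sum_jc_u(b,j)^2$; these numbers sum to at most $1$. By Cauchy--Schwarz, the expected fraction of satisfied edges at $z$ is at least $(4/Q)(4Q^2)^{-2}=1/(4Q^5)$. The value is therefore at least $1/(8Q^6)$.
\end{proof}

The second lemma amplifies a gap in density. It is essential that the list is shorter than $m^2\le kq$ for large $m$, since every member will need a service of its own.

\begin{lemma}\label{lem:probes}
For every $\beta\in(0,1)$ there is a $\delta>0$ such that the following holds for all sufficiently large $m$. Given a set $X$, one can list at most $|X|m^{2-\beta}$ subsets of $X$, called \emph{probes} and not necessarily distinct, in time polynomial in $|X|m$. Every set of density at least $1/3$ contains at least an $m^{-\beta}$ fraction of the probes. Every set of density at most $\delta$ contains at most an $m^{\beta-1}$ fraction.
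\end{lemma}
\begin{proof}
Fix a degree $D\ge16^{8/\beta}$ for which \cite{lps} provides non-bipartite Ramanujan graphs. Their nontrivial normalized eigenvalues have absolute value at most $\lambda=2/\sqrt D$. Take such a graph with between $10|X|$ and $O_D(|X|)$ vertices. Map its vertices onto $X$ as evenly as possible, so that taking preimages changes densities by a factor in $[0.9,1.1]$. The probes are the images of the walks with $\ell=\lfloor(2-3\beta/2)\log_Dm\rfloor$ steps. There are $O_D(|X|m^{2-3\beta/2})$ of them, and $4^\ell\le m^{\beta/8}$.

A random walk stays inside a set of density $\mu$ with probability at most $(\mu+\lambda)^\ell$. If $\mu>6\lambda$, this probability is at least $\mu(\mu-2\lambda)^\ell$ \cite{afwz,hlw}. For $\mu\ge0.3$, the lower bound is at least $4^{-\ell-1}\ge m^{-\beta/8}/4$. For $\delta=1/(2\sqrt D)$ and $\mu\le1.1\delta$, the upper bound is at most $(3/\sqrt D)^\ell\le\sqrt D\,m^{7\beta/8-1}$. All three claims follow for large $m$.
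\end{proof}

Three observations are shared by the proofs below. First, to \emph{spread} a list of probes over at least as many services means to assign one probe to each service, using the probes as evenly as possible. Fractions of probes and the corresponding fractions of services then differ by a factor of at most $2$.

Second, suppose that at least half of the players are clients, and that the suppliers can make a $\mu$ fraction of the client services ready at a step $t\ge q/2$. By Lemma~\ref{lem:br}, at least half of these can be active at step $t$. Hence
\begin{equation}\label{eq:ready}
\OPT\ge(q-t)\,\mu kq/4.
\end{equation}

Third, fix $\beta=\varepsilon/3$, and let $\delta$ be given by Lemma~\ref{lem:probes}. We have $W^+\le kq^2$, $W^-\ge kq^2/(2m)$ and $\rho\ge m/3$. When $m$ exceeds a suitable constant, it thus suffices to prove
\begin{equation}\label{eq:goal}
\OPT\ge m^{-2\beta}kq^2/48\ \text{ in the yes case},\qquad \OPT\le6m^{\beta-1}kq^2\ \text{ in the no case}.
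\end{equation}
When $m$ is bounded, we instead use $\rho\ge6/5$. It then suffices to bring $\OPT/W^+$ in the yes case, and our upper bound on $\OPT/W^-$ in the no case, arbitrarily close to $1$.

\subsection{Many Players}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Fix a power of two $Q\ge\max(4,1/\delta)$. Reduce $\varphi$ to \textsc{Label Cover} with a constant $s<1/(8Q^6)$, and apply Lemma~\ref{lem:tuples} with constant $h$. Then $X$ and $\mathcal H$ have size polynomial in $n$. Let $m_0\ge30h$ be large enough for Lemma~\ref{lem:probes} and \eqref{eq:goal}. Since $k\ge(kq)^{\alpha/(1+\alpha)}$, a large $c$ ensures that
\[
|\mathcal H|\le k^\beta\le k/2\qquad\text{and}\qquad|X|\le(kq)^{\beta/2}/2.
\]

Create one supplier for each tuple. Split its $q$ services into $h$ nonempty blocks of size at most $\lceil q/h\rceil$, one for each entry. Call $x\in X$ \emph{finished} once the blocks of all entries equal to $x$, in all tuples, are fully deployed. The remaining players are clients. There are at most $|X|m^{2-\beta}\le kq/2$ probes of $X$, so we can spread them over the client services. A client service depends on all blocks of all elements of its probe. It is thus ready exactly when all these elements are finished.

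In the yes case, the set $A=\{x:\chi(x)\le Q/2\}$ has density $1/2$ and accounts for at most $3h/4$ entries of each tuple. If the suppliers deploy these blocks first, $A$ is finished within $3q/4+h\le4q/5$ steps. At step $t=\lceil4q/5\rceil\le5q/6$, at least an $m^{-\beta}/2$ fraction of the client services is therefore ready. By \eqref{eq:ready}, $\OPT\ge m^{-\beta}kq^2/48$.

In the no case, take any schedule and any step $t<q$. Every supplier has an undeployed service, so the set of finished elements contains no tuple. Its density is then less than $1/Q\le\delta$, and at most a $2m^{\beta-1}$ fraction of the client services is ready. Counting the suppliers, the clients before step $q$, and the clients at step $q$, we get
\[
\OPT\le k^\beta q^2+2m^{\beta-1}kq^2+kq\le4m^{\beta-1}kq^2.\qedhere
\]
\end{proof}

\subsection{Few Players}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Here $m=k$. We use one supplier and $k-1$ clients, and start from a graph given by (BK). Let $k_0$ be a sufficiently large constant.

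\textbf{Case $k\ge k_0$.} Take an even $Q\ge\max(4,1/\delta)$. For large $c$ we have $|X|\le q^{1/3}$, so $X$ and $Y$ each have at most $q$ probes. Spread the probes of $X$ over the supplier's services and those of $Y$ over the client services. A client service depends on a supplier service if an edge joins their probes.

In the yes case, $X'=\bigcup_{i>Q/2}X_i$ and $Y'=\bigcup_{j\le Q/2}Y_j$ have density at least $3/8$, and no edge joins them. Let the supplier deploy $s=\lceil m^{-\beta}q/2\rceil\le q/2$ services with probes inside $X'$ last. At step $q-s$, every client service whose probe lies inside $Y'$ is ready. By \eqref{eq:ready}, $\OPT\ge m^{-2\beta}kq^2/16$.

In the no case, consider a step $t$ with $q-t>2m^{\beta-1}q$. More than an $m^{\beta-1}$ fraction of the probes of $X$ belong to undeployed services, so their union has density greater than $\delta\ge1/Q$. The union of the probes of the ready client services has no edge to this set, and hence has density less than $1/Q$. So at most a $2m^{\beta-1}$ fraction of the client services is ready. There are at most $2m^{\beta-1}q+1$ other steps, which gives
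\[
\OPT\le q^2+2m^{\beta-1}kq^2+(2m^{\beta-1}q+1)kq\le6m^{\beta-1}kq^2.
\]

\textbf{Case $k<k_0$.} Take $Q$ large, put $\gamma=1/Q$, and take $c$ so large that $|X|\le\gamma q$. Let $b=\lfloor(1-2\gamma)q/|X|\rfloor$. The supplier owns $b$ copies of each vertex of $X$, and each client owns $b$ copies of each vertex of $Y$. A copy of $y$ depends on all copies of its neighbors. Each player also owns $q-b|X|\in[2\gamma q,3\gamma q]$ isolated services.

In the yes case, the lower bounds on the sizes of the parts give, for each $j$,
\[
\sum_{i\le j}|X_i|-\sum_{i<j}|Y_i|\le\big(1-(1-\gamma)^2\big)|X|\le2\gamma|X|.
\]
Let the supplier begin with the copies of $X_1,\dots,X_Q$, in this order. Let each client deploy its isolated services and then the copies of $Y_1,\dots,Y_Q$. The supplier completes $X_j$ before any client starts $Y_j$, so the schedule is conflict-free and $\OPT=W^+$.

In the no case, consider a step $t\le(1-4\gamma)q$. The supplier has at least $\gamma q$ undeployed copies, and they belong to at least $\gamma|X|$ vertices. Fewer than $\gamma|Y|$ vertices of $Y$ can therefore have ready copies, and each client has at most $4\gamma q$ active services. There are at most $5\gamma q$ other steps. Hence $\OPT\le q(q+1)/2+9\gamma kq^2\le(1+18\gamma k_0)W^-$, which suffices for large $Q$.
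\end{proof}

\subsection{Few Services}

For $x\in\mathbb Z_q^R$ and a sequence $S$ of coordinates, let $C_{x,S}$ be the set of vectors that agree with $x$ outside $S$. We use the following consequence of the ``It Ain't Over Till It's Over'' theorem \cite{moo}, stated as Theorem 4.1 in the arXiv version of \cite{sve}.

\begin{quote}
For all $q$ and $\gamma>0$ there are $\eta>0$ and integers $h,d$ with the following property. Let $f_1,\dots,f_h:\mathbb Z_q^R\to\{0,1\}$ have means at least $\gamma$, and suppose that no coordinate has degree-$d$ influence greater than $\eta$ on two of them. Then, for uniform $x\in\mathbb Z_q^R$ and $S\in[R]^{\gamma R}$, the probability that all $f_j$ vanish on $C_{x,S}$ is at most $\gamma$.
\end{quote}

We need only two facts about the degree-$d$ influences of such a function: they sum to at most $d$, and permuting the coordinates permutes them.

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
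It suffices to treat each fixed $q$. Take a small $\gamma\le1/q$ with $1/\gamma$ an integer, and let $\eta,h,d$ be as above. Apply (UG) with $\zeta$ so small that $h\zeta\le\gamma$ and $h^2\zeta(d/\eta)^2\le\gamma$. We may assume that $\gamma R$ is an integer, since adding to the labels a component in $[1/\gamma]$ that all maps preserve leaves the value unchanged. For an edge $e$, define $x^e$ by $(x^e)_{\psi_e(i)}=x_i$.

The supplier services are the pairs $(u,x)\in U\times\mathbb Z_q^R$. The client services are the tuples $(z,e_1,\dots,e_h,S,x)$, where the $e_j$ are edges at $z$, $S\in[R]^{\gamma R}$ and $x\in\mathbb Z_q^R$. Such a service depends on $(u(e_j),y^{e_j})$ for all $j\in[h]$ and $y\in C_{x,S}$. In both tiers, a player owns the $q$ services that differ only by adding a constant vector to $x$. Replicate the whole set of clients as often as $k$ allows, and fill up with players whose services are isolated. For large $c$, all but $\gamma k$ players are replicated clients.

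In the yes case, let $\Lambda$ satisfy a $1-\zeta$ fraction of the edges. Identify $\mathbb Z_q$ with $[q]$. Deploy $(u,x)$ at step $x_{\Lambda(u)}$ and $(z,e_1,\dots,e_h,S,x)$ at step $x_{\Lambda(z)}$. If all $e_j$ are satisfied and $\Lambda(z)\notin S$, each service of that client is deployed in the same step as its prerequisites. This holds for at least a $1-h\zeta-\gamma$ fraction of the clients, so $\OPT\ge(1-3\gamma)W^+$.

In the no case, fix a schedule. Let $f_u(x)=1$ if $(u,x)$ is deployed at step $q$, and $f_u(x)=0$ otherwise. Put $f_e(x)=f_{u(e)}(x^e)$. All these functions have mean $1/q$. Let $I_u$ be the set of coordinates with degree-$d$ influence greater than $\eta$ on $f_u$, so that $|I_u|\le d/\eta$. The corresponding set for $f_e$ is $I_e=\psi_e^{-1}(I_{u(e)})$.

Let $\kappa$ be the probability that $I_e\cap I_{e'}\neq\emptyset$, for independent random edges $e,e'$ at a random $z$. Label each $u$ by a random element of $I_u$, and each $z$ by a random element of $I_{e'}$ for a random edge $e'$ at $z$; use any label if the set is empty. This satisfies at least a $\kappa(\eta/d)^2$ fraction of the edges in expectation, so $\kappa\le\zeta(d/\eta)^2$.

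A client service is ready before step $q$ only if $f_{e_1},\dots,f_{e_h}$ all vanish on $C_{x,S}$. This holds for at most a $\gamma+h^2\kappa\le2\gamma$ fraction of the client services. Hence $\OPT\le kq+3\gamma kq^2\le(1+3\gamma q)W^-$, which suffices for small $\gamma$.
\end{proof}

\section{Nearly Conflict-Free Games}

By Example~\ref{ex:one}, the existence of a conflict-free schedule does not improve the price of anarchy. We now show that it helps a planner a great deal. The result holds for general rewards, for which we set $W^+=(q+1)r(T)/2$, where $r(T)$ is the total reward. This is the welfare obtained when reward becomes active at a constant rate. It agrees with the earlier definition for uniform rewards, and $\OPT\le2W^+$ always holds.

\begin{theorem}\label{th:alg}
There are a constant $C$ and a randomized polynomial-time algorithm with the following guarantee. Given an ISG with general rewards and an $\varepsilon\in[0,1]$ such that $\OPT\ge(1-\varepsilon)W^+$, it returns a schedule of expected welfare at least
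\[
\frac{W^+}{C\,N^{C\varepsilon}\log N}.
\]
In particular, it is an $O(\log N)$-approximation on games with uniform rewards that have a conflict-free schedule.
\end{theorem}

The algorithm computes one priority for each service, and every player sorts by it. A linear relaxation may give all services the same priority, whereas random priorities ignore the dependencies. We add Gaussian noise whose variance along each constraint is limited by the slack of that constraint. We do not optimize constants, and as usual we ignore the exponentially small error in solving a semidefinite program.

\begin{proof}
Normalize $r(T)=1$. Put $L=8\ln N$ and $\eta=6\varepsilon+1/(50L)$. Every schedule has welfare at least $1\ge W^+/N$. If $\eta>1/450$, then $\varepsilon$ exceeds a positive constant or $N$ is bounded, and any schedule will do. So assume $\eta\le1/450$.

\textbf{The algorithm.} For each $t\in[q]$, put $\theta=t/q$ and solve the following program in vectors $x_0$ and $(x_v)_{v\in T}$. Let $\mathcal L$ consist of the at most $2N^2$ vectors
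\[
x_v,\qquad x_0-x_v,\qquad x_u-x_v\ \ (u\prec v),\qquad\theta x_0-\frac1q\sum_{u\in T_i}x_u\ \ (i\in[k]).
\]
Writing $p_v=\langle x_0,x_v\rangle$, the program is
\[
\begin{array}{rll}
\max&\sum_{v\in T}r(v)\,p_v\\[2pt]
\text{s.t.}&\|x_0\|^2=1,\quad\|x_v\|^2=p_v&\forall v\in T\\[2pt]
&\|\ell\|^2\le\langle x_0,\ell\rangle&\forall\ell\in\mathcal L.
\end{array}
\]
Draw a standard Gaussian vector $\xi$ in the orthogonal complement of $x_0$. For each $\kappa\in\{0,\eta\}$, put
\[
\sigma=\sqrt{\kappa/L},\qquad y(\ell)=\langle x_0+\sigma\xi,\ell\rangle,\qquad y_v=y(x_v),
\]
and let every player deploy its services in order of decreasing $y_v$. Return the best of the $2q$ schedules.

\textbf{Choosing a step.} Let $A_t$ be the set of services active at step $t$ in an optimal schedule, and let $s_t=r(A_t)-t/q$. Setting $x_v=\mathbf 1[v\in A_t]\,x_0$ makes every $\ell\in\mathcal L$ a multiple of $x_0$ with coefficient in $[0,1]$, so this is a feasible solution. The optimum for step $t$ thus satisfies
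\begin{equation}\label{eq:sdp}
\sum_vr(v)(p_v-\theta)\ge s_t.
\end{equation}
We have $\sum_ts_t=\OPT-W^+\ge-\eta q/6$, and at least $q/3$ steps lie in $[q/4,3q/4]$. Hence either some step has $s_t\ge\eta/6$, or some step in $[q/4,3q/4]$ has $s_t\ge-\eta$.

\textbf{From priorities to activation times.} Fix $\ell\in\mathcal L$ and let $\Delta=\langle x_0,\ell\rangle$. The Gaussian $\langle\xi,\ell\rangle$ has variance at most $\Delta$. With probability at least $1-e^{-L}$, therefore,
\[
y(\ell)\ge\Delta-\sigma\sqrt{2L\Delta}\ge-\sigma^2L/2=-\kappa/2.
\]
Let $\mathcal G$ be the event that $y(\ell)\ge-\kappa/2$ for all $\ell\in\mathcal L$. It fails with probability at most $2N^{-6}$, and it always holds if $\kappa=0$.

On $\mathcal G$, the numbers $y_w+\kappa/2$ for $w\in T_i$ are nonnegative and sum to at most $q(\theta+\kappa)$. If $u\in T_i$ and $u\preceq v$, then each of the first $\pi(u)$ of these numbers is at least $y_u+\kappa/2\ge y_v$. It follows that $a(v)\,y_v\le q(\theta+\kappa)$. Also $y_v\le1+\kappa/2\le2$. So on $\mathcal G$,
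\begin{equation}\label{eq:time}
q-a(v)\ge\frac q2\max(0,\;y_v-\theta-\kappa)\qquad\text{for all }v\in T.
\end{equation}
If some step has $s_t\ge\eta/6$, then \eqref{eq:sdp} and \eqref{eq:time} with $\kappa=0$ give welfare at least $q\eta/12$, and we are done.

\textbf{The gain from noise.} Otherwise, take a step with $\theta\in[1/4,3/4]$ and $s_t\ge-\eta$, and take $\kappa=\eta$. We can write $y_v=p_v+\sigma\sqrt{p_v(1-p_v)}\,G_v$, where $G_v$ is a standard Gaussian. Put $\tau=15\eta/\sigma$, so that $\tau^2=225\eta L\in[4,L/2]$. We claim that if $p_v>\theta-2\eta$ and $G_v\ge\tau$, then
\begin{equation}\label{eq:gain}
y_v-\theta-\eta\ge(p_v-\theta+2\eta)/2.
\end{equation}
If $p_v\le15/16$, then $p_v\in[1/16,15/16]$, so $\sqrt{p_v(1-p_v)}\ge1/5$ and $y_v\ge p_v+3\eta$. If $p_v>15/16$, then $y_v\ge p_v$ and $p_v-\theta\ge4\eta$. Both cases give \eqref{eq:gain}.

Since $\tau\ge2$, we have $\Pr[G_v\ge\tau]\ge e^{-\tau^2}\ge N^{-4}$. This is at least twice the failure probability of $\mathcal G$, so both events hold with probability at least $e^{-\tau^2}/2$. By \eqref{eq:time}, \eqref{eq:gain} and \eqref{eq:sdp}, the expected welfare is at least
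\[
\frac{qe^{-\tau^2}}8\sum_vr(v)\max(0,\;p_v-\theta+2\eta)\ge\frac{q\eta\,e^{-\tau^2}}8.
\]
Finally, $q\ge W^+$, $\eta=\Omega(1/\log N)$ and $\tau^2=4.5+O(\varepsilon\log N)$.
\end{proof}

The logarithm cannot be replaced by a constant.

\begin{theorem}\label{th:log}
For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish ISGs with uniform rewards that have a conflict-free schedule from those with $\OPT\le W^+/(\log N)^{1/2-\varepsilon}$.
\end{theorem}
\begin{proof}
Put $\beta=\varepsilon/2$, and assume that $n$ is large. Apply the Moshkovitz--Raz theorem with $s=(\log n)^{-\beta'}$, where $\beta'>0$ is so small that the width is $\exp(O((\log n)^\beta))$. Repeating the instance $j$ times in parallel preserves value $1$ and turns value at most $s$ into value at most $(4s)^{j/4}$ \cite{ds}. With constant $j$, we obtain an instance of polynomial size and width $R=\exp(O((\log n)^\beta))$, whose value in the no case is at most $(\log n)^{-4}$.

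Let $Q$ be the largest power of two not exceeding $(\log n)^{1/2-\beta}$, so that $(\log n)^{-4}<1/(8Q^6)$. Apply Lemma~\ref{lem:tuples} with the smallest admissible $h$. Since $h\log(RQ)=O(Q^2(\log n)^{2\beta})=O(\log n)$, this takes polynomial time.

Let $b=h/Q$ and $q=h+2b$. For each tuple, create a supplier with one service for each entry. For each group, create a client with $b$ copies of each element of the group. Every player also owns $2b$ isolated services. A copy of $x$ depends on the services of all entries equal to $x$. Replicate the set of clients until at most $k/Q$ players are suppliers. Then $N$ is polynomial in $n$.

In the yes case, let each supplier begin with its entries, in order of color. The entries of color at most $j$ are deployed by step $(j+1)b$. Let each client deploy its isolated services and then its copies, in order of color. The copies of color $j$ come after step $(j+1)b$, so the schedule is conflict-free.

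In the no case, no supplier has deployed all its entries at a step $t<h$. The set of elements whose copies are ready then contains no tuple, so it has density less than $1/Q$. An average client thus has at most $3b$ active services. There are $2b+1\le3b$ other steps, so an average client earns at most $6bq\le6q^2/Q$. Including the suppliers, $\OPT\le7kq^2/Q\le14W^+/Q$. For large $n$, we have $Q/14\ge(\log N)^{1/2-\varepsilon}$.
\end{proof}

\section{Conclusions}

With uniform rewards, selfish restoration can lose a factor $\Theta(\sqrt N)$, and unless $\mathrm P=\mathrm{NP}$ no efficient planner improves the exponent. Under (UG) and (BK), the same comparison holds for every shape of game. A large price of anarchy is therefore not, on its own, a worst-case argument for central control. Such an argument does exist for games with a conflict-free schedule, where publishing a single priority list reduces the loss to $O(\log N)$.

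Two questions remain. The first is the exact threshold for conflict-free games, which lies between $(\log N)^{1/2-\varepsilon}$ and $O(\log N)$. The second is whether the factor $N^{O(\varepsilon)}$ in Theorem~\ref{th:alg} is necessary, that is, how quickly the planner's advantage disappears as conflicts become unavoidable.

\end{document}
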